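# ParK Revisited: The Exact Price of Non-Orthogonality and a Guarantee for the Greedy Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the excess risk bound of ParK, the partitioned solver for kernel ridge regression of Carratino, Vigogna, Calandriello and Rosasco. For $Q$ cells with minimal principal angle $\theta$, partitioning multiplies the bias bound by at most $1+(Q-1)\cos\theta$ and the variance bound by at most $1+(Q-1)\cos^2\theta$. Under the usual capacity condition, the resulting rate is optimal jointly in the sample size, $Q$ and $\theta$, among all estimators that fit the cells separately. We then give an angle-free guarantee for the greedy partition that ParK computes, a problem left open by its authors. For every design and every bandwidth, ParK meets the bound of global kernel ridge regression up to logarithmic factors for the Gaussian kernel. For Matérn kernels it does so up to a constant, once a polynomial trend is fitted in each cell.

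## 1 Introduction

Kernel ridge regression (KRR) is statistically well understood [2], but its exact solution is too expensive for large samples. Any cheaper substitute raises the question of how much accuracy it gives up.

Three families of substitutes are relevant here. The first restricts the problem to a random subspace [3] and solves it by preconditioned iterations [4]. The second splits the sample at random and averages the results [5]. The third divides the space into cells and fits one model per cell [6, 7, 8, 9]. ParK [1] combines the first and the third. It selects centroids greedily in the feature space, forms their Voronoi cells, and runs the FALKON solver [4] in each cell.

The main theorem of [1] bounds the risk of ParK through the minimal principal angle $\theta$ between the spans of the cells. Two questions remain. First, unless the cells are exactly orthogonal, the variance term carries an extra inverse power of the regularization parameter, which spoils the learning rate. Second, nothing is proved about the partition that the greedy rule returns. The authors name this as the main theoretical limitation of their work.

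This paper addresses both questions. We determine the optimal dependence on $\theta$ and on the number of cells, for general kernels and with the estimator unchanged. We then analyze the greedy partition for Gaussian and Matérn kernels on arbitrary point sets, where $\theta$ may be arbitrarily close to zero. Both upper bounds rest on one operator that measures the overlap of the cells. Its norm controls the bias and its trace controls the variance.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results and compares them with earlier work. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background

We observe
$$y_i=f_*(x_i)+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
at deterministic points $x_i\in\mathcal X\subseteq\mathbb R^d$, which may repeat. We write $X$ for the set of these points. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$ and feature map $\phi(x)=K(x,\cdot)$. KRR minimizes
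$$\frac1n\sum_{i=1}^n|f(x_i)-y_i|^2+\lambda\|f\|_{\mathcal H}^2$$
over $\mathcal H$. As in [1], the quality of an estimator $\hat f$ is its fixed design excess risk
$$\mathcal R(\hat f)=\frac1n\sum_{i=1}^n|\hat f(x_i)-f_*(x_i)|^2 .$$

## 3 Algorithm

We recall ParK, together with one optional addition.

### 3.1 Feature space partitions

A partition of the feature space splits $[n]$ into nonempty sets $[n]_1,\dots,[n]_Q$, with $Q\ge2$. Let $n_q=\#[n]_q$ and $\rho_q=n_q/n$. Let $P_q$ be the orthogonal projection onto $\mathcal H_q=\operatorname{span}\{\phi(x_i):i\in[n]_q\}$.

**Minimal principal angle.** The angle $\theta\in[0,\pi/2]$ is given by $\cos\theta=\max_{q\ne q'}\|P_qP_{q'}\|$.

**Greedy partition.** Let $\operatorname{SC}_j(x)$ be the squared distance from $\phi(x)$ to the span of $\phi(c_1),\dots,\phi(c_j)$, with $\operatorname{SC}_0(x)=K(x,x)$. This is a Schur complement of the kernel matrix. ParK chooses
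$$c_{j+1}\in\arg\max_{x\in X}\operatorname{SC}_j(x),\qquad j=0,\dots,Q-1,$$
and assigns each $x$ to a centroid minimizing $\|\phi(x)-\phi(c_q)\|_{\mathcal H}$. Ties may be broken in any way. The pivots $\tau_j=\operatorname{SC}_{j-1}(c_j)$ are nonincreasing. We write $\tau=\tau_Q$ for the last one and assume $\tau>0$.

### 3.2 Local estimators

Fix $\lambda>0$. Throughout, $\lambda_q=\lambda/\rho_q$, as in [1].

**Sketch and preconditioner.** In cell $q$, draw $m_q\le n_q$ points $\tilde x_{q,j}$ uniformly without replacement, independently of the noise. Let $K_{m_q}$ be their kernel matrix, and $K_{n_qm_q}$ the kernel matrix between the cell and these points. Let $B_q$ have full column rank and satisfy
$$B_qB_q^\top=\Big(\frac{n_q}{m_q}K_{m_q}^2+\lambda_qn_qK_{m_q}\Big)^{+}.$$

**Trend.** Let $\mathcal E$ be a space of functions of dimension $r\ge0$, which is left unpenalized as in spline smoothing [10]. Let $\Pi_q$ be the orthogonal projection of $\mathbb R^{n_q}$ onto the vectors $(p(x_i))_{i\in[n]_q}$, $p\in\mathcal E$.

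**Iterations.** Let $Y_q=(y_i)_{i\in[n]_q}$. Starting from zero, run $t_q$ steps of conjugate gradient on
$$b\mapsto\frac1{n_q}\big|(I-\Pi_q)(K_{n_qm_q}B_qb-Y_q)\big|^2+\lambda_q\,b^\top B_q^\top K_{m_q}B_qb .\tag{1}$$
The last iterate defines $g_q=\sum_j(B_qb)_jK(\tilde x_{q,j},\cdot)$. Let $p_q\in\mathcal E$ be a least squares fit to the residuals of $g_q$ in the cell.

### 3.3 ParK, with and without a trend

The estimator $\bar f$ equals $g_q+p_q$ on cell $q$. For $\mathcal E=\{0\}$ it is exactly the estimator of [1], and we call it *plain ParK*. A trend costs $O(n_qr^2)$ operations per cell, plus $O(n_qr)$ per iteration.

## 4 Theory

### 4.1 Definitions and assumptions

The global and local covariance operators are
$$T=\frac1n\sum_{i\in[n]}\phi(x_i)\otimes\phi(x_i),\qquad T_q=\frac1{n_q}\sum_{i\in[n]_q}\phi(x_i)\otimes\phi(x_i).$$
They satisfy $T=\sum_q\rho_qT_q$.

**Effective dimension.** We set $\mathcal N(\lambda)=\operatorname{Tr}\big(T(T+\lambda)^{-1}\big)$, and define $\mathcal N_q$ in the same way from $T_q$. We also set
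$$\mathcal N_{\infty,q}(\lambda_q)=\max_{i\in[n]_q}\langle\phi(x_i),(T_q+\lambda_q)^{-1}\phi(x_i)\rangle .$$

**Overlap operator.** Let $A_q$ be the positive operator on $\mathcal H$ with
$$\langle f,A_qf\rangle=\min_{p\in\mathcal E}\frac1{n_q}\sum_{i\in[n]_q}|f(x_i)-p(x_i)|^2,$$
and let
$$G_q=A_q(A_q+\lambda_q)^{-1},\qquad G=\sum_{q=1}^QG_q .$$
For plain ParK, $A_q=T_q$ and $\operatorname{Tr}G=\sum_q\mathcal N_q(\lambda_q)$.

We keep the three assumptions of [1].

**Assumption 1.** $f_*\in\mathcal H$.

**Assumption 2.** $\kappa^2=\sup_xK(x,x)<\infty$.

**Assumption 3.** The $\varepsilon_i$ are independent, and $\mathbb Ee^{u\varepsilon_i}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$.

Given $\delta\in(0,1)$, we require of the local solvers that
$$m_q\ge\min\Big\{n_q,\ 10\big(1+\mathcal N_{\infty,q}(\lambda_q)\big)\log\frac{2n}\delta\Big\},\qquad t_q\ge\Big(r+\frac12\Big)\log_2\Big(4+\frac{4\kappa^2}{\lambda_q}\Big).\tag{2}$$
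For $r=0$ these conditions differ from those of [1] only in the constants and in the arguments of the logarithms. Ours include a union bound over the cells, and involve neither $f_*$ nor $\sigma$.

### 4.2 Main results

The bound to be improved is [1, Theorem 4]. For $\lambda\le\kappa^2\min_q\rho_q$, it reads
$$\mathcal R(\bar f)\le16(1+Q^2\cos\theta)\,\lambda\|f_*\|_{\mathcal H}^2+\frac{4\sigma^2}n\Big(1+\frac{\kappa^2\cos^2\theta}\lambda\Big)\mathcal N(\lambda)\log\frac1\delta .\tag{3}$$

We begin by reducing the risk to the overlap operator.

**Proposition 1.** *Under Assumptions 1–3 and (2), for any partition and any trend, with probability at least $1-2\delta$,*
$$\mathcal R(\bar f)\le6\lambda\langle f_*,Gf_*\rangle+\frac{6\sigma^2}n\Big(2\operatorname{Tr}G+2rQ+3\log\frac1\delta\Big).$$

The proof is in Appendix A.2. The next two propositions, proved in Appendix A.3, bound the two terms by means of
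$$\gamma=1+(Q-1)\cos\theta,\qquad\beta=1+(Q-1)\cos^2\theta .$$

**Proposition 2.** *For plain ParK, $\|G\|\le\|\sum_qP_q\|\le\gamma$.*

This is a block Gershgorin estimate, of a kind familiar from sparse recovery [11]. The main new inequality concerns the variance.

**Proposition 3.** *For any partition,*
$$\sum_{q=1}^Q\mathcal N_q(\lambda_q)\le\beta\,\mathcal N(\beta\lambda).\tag{4}$$
*Moreover, for any trend, $\operatorname{Tr}G\le(1+\|G\|)\,\mathcal N(\lambda)$.*

Equality holds in (4) at both extremes: when the cells are orthogonal, and when the operators $\rho_qT_q$ all coincide. Letting $\lambda\to0$ gives $\sum_q\dim\mathcal H_q\le\beta\operatorname{rank}T$, so (4) is a regularized form of the Welch bound [12]. Substituting Propositions 2 and 3 into Proposition 1 proves our first theorem.

**Theorem 4.** *Under Assumptions 1–3 and (2), for any partition and any $\lambda>0$, plain ParK satisfies, with probability at least $1-2\delta$,*
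$$\mathcal R(\bar f)\le6\gamma\lambda\|f_*\|_{\mathcal H}^2+\frac{6\sigma^2}n\Big(2\beta\,\mathcal N(\beta\lambda)+3\log\frac1\delta\Big).$$

Wherever (3) applies we have $\kappa^2/\lambda\ge Q$, so $\gamma$ and $\beta$ never exceed the corresponding factors in (3). The confidence term is now additive, and the restriction on $\lambda$ is gone.

To compare rates, suppose that $\kappa,\sigma,\|f_*\|_{\mathcal H}\le1$ and that, for some $\alpha\in(0,1]$,
$$\mathcal N(\mu)\le\mu^{-\alpha}\quad\text{for all }\mu>0.\tag{5}$$
For fixed $Q$ and $\theta<\pi/2$, optimizing (3) gives the rate $n^{-1/(2+\alpha)}$. Theorem 4 with $\lambda=\psi/\gamma$ gives
$$\mathcal R(\bar f)\le18\psi+\frac{18}n\log\frac1\delta,\qquad\text{where}\quad\psi=\Big(\frac{\gamma^\alpha\beta^{1-\alpha}}n\Big)^{\frac1{1+\alpha}} .\tag{6}$$
This is the rate of global KRR with $n/(\gamma^\alpha\beta^{1-\alpha})$ samples.

The rate $\psi$ cannot be improved by a better local solver. Call an estimator *cellwise* if its predictions in cell $q$ depend on the labels only through $Y_q$. It may use the whole design and independent randomness.

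**Theorem 5.** *Let $\alpha\in(0,1]$, $Q\ge2$ and $\theta\in[0,\pi/2]$. Suppose that $n\ge64Q$ and $n\psi\ge Q(\beta+\log Q)$. There exist a kernel with $\kappa\le1$ and a design of $n$ points such that:*

1. *condition (5) holds;*
2. *the greedy partition into $Q$ cells has minimal principal angle at least $\theta$;*
3. *under standard Gaussian noise, for every cellwise estimator $\hat f$ on this partition there is an $f_*$ with $\|f_*\|_{\mathcal H}\le1$ and $\mathbb P\big(\mathcal R(\hat f)\ge c_\alpha\psi\big)\ge1/10$.*

*The constant $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Appendix A.4. The conditions on $n$ hold for all large $n$. Thus the angle alone guarantees the global rate, uniformly in $Q$, exactly when $\cos\theta=O(1/Q)$.

### 4.3 Guarantees for the greedy partition

Such angles are rare for radial kernels. If $K(x,x)=1$, then $\cos\theta\ge K(x_i,x_j)$ for any two points in different cells. A single close pair across a boundary therefore makes $\theta$ nearly zero. Theorem 5 with $\theta=0$ also shows that a better guarantee for the greedy rule must use some property of the kernel.

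We take $\mathcal X=\mathbb R^d$ and $K(x,x')=k(|x-x'|/w)$, with any bandwidth $w>0$. The profile $k$ is one of
$$k(t)=e^{-t^2/2}\quad\text{(Gaussian)},\qquad k(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}t^\nu\mathrm K_\nu(t)\quad\text{(Matérn of order }\nu>0),$$
where $\mathrm K_\nu$ is the modified Bessel function. Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$. From now on, $C$ denotes constants that depend only on $d$ and $\nu$. In particular, they do not depend on the design, $w$, $Q$ or $\lambda$.

**Proposition 6.** *For every design, the greedy partition has the following properties.*

*(a) For the Gaussian kernel with $\mathcal E=\{0\}$ and $Q\le\mathcal N(\lambda)$, we have $\|G\|\le C\log^d(e/\lambda)$.*

*(b) For a Matérn kernel with $\mathcal E=\{0\}$, we have $\|G\|\le C\tau^{-d/(2\nu)}$ and $\sum_q\mathcal N_q(\lambda_q)\le C(\mathcal N(\lambda)+Q)$.*

*(c) For a Matérn kernel with $\mathcal E=\mathcal P$, we have $\|G\|\le C$.*

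The proof is in Appendix A.5. Combining it with Proposition 1 and the last claim of Proposition 3 gives a bound for the complete algorithm, with no hypothesis on the geometry of the cells.

**Theorem 7.** *Let the design be arbitrary, and use the greedy partition with any $Q\le\mathcal N(\lambda)$. Under Assumptions 1–3 and (2), with probability at least $1-2\delta$,*
$$\mathcal R(\bar f)\le C\Big(\Lambda_1\,\lambda\|f_*\|_{\mathcal H}^2+\sigma^2\,\frac{\Lambda_2\,\mathcal N(\lambda)+\log(1/\delta)}n\Big),$$
*with the following factors.*

| Kernel | Estimator | $\Lambda_1$ | $\Lambda_2$ |
|---|---|---|---|
| Gaussian | plain ParK | $\log^d(e/\lambda)$ | $\log^d(e/\lambda)$ |
| Matérn | plain ParK | $\tau^{-d/(2\nu)}$ | $1$ |
| Matérn | ParK with trend $\mathcal P$ | $1$ | $1$ |

The last row is the standard bound for global KRR, which (3) recovers for orthogonal cells. The second row gives a stopping rule, because the algorithm computes $\tau$. If centroids are added only while the pivot is at least $1/2$, plain ParK meets that bound too. The first row is informative when the data extend over many bandwidths, so that $\mathcal N(\lambda)$ is much larger than $\log^d(e/\lambda)$.

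Apart from [1], the closest analyses for general kernels are those of Tandon et al. [7] and Mücke [8]. Both assume a comparison between local and global effective dimensions, each in its own normalization. Propositions 3 and 6 prove comparisons of this kind. Meister and Steinwart [6] and Hamm and Steinwart [9] do treat explicit Voronoi partitions, in random design. They use input space nets and Gaussian kernels whose bandwidth is limited by the cell radius, and they obtain rates over smoothness classes. Theorem 7 concerns the Schur complement rule, allows every bandwidth, and is stated in terms of the effective dimension of the given design.

The greedy rule is also known as P-greedy selection, or as Cholesky factorization with complete pivoting. For Sobolev kernels, the uniformity of its points is studied in [13, 14] when the maximum is taken over a regular domain. For Lipschitz kernels, the separation of the pivots is bounded in [15]. Here the maximum is taken over an arbitrary finite set. We show that, for every Matérn order, a ball of the size of the largest cell contains a bounded number of centroids.

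## 5 Conclusions and limitations

We have found the optimal dependence of the risk of ParK on the angle and on the number of cells. We have also shown that, for Gaussian and Matérn kernels, the greedy partition is accurate for a reason other than orthogonality: each cell interacts with few others.

As in [1], the results are in fixed design. Theorem 5 is a worst case statement, and its example has growing dimension. The constants in Theorem 7 grow quickly with $d$, so for a small number of cells Theorem 4 can be the stronger bound. We do not know whether the Gaussian logarithmic factors are necessary. The constant factor for Matérn kernels requires either the trend or a last pivot bounded away from zero, and we have not tested either option numerically.

## A Appendix

### A.1 Relevant operators

**Local operators.** Let $L^2_q$ be $\mathbb R^{n_q}$ with the inner product $u^\top v/n_q$. Let $S_q:\mathcal H\to L_q^2$ evaluate a function on cell $q$, and let $Z_q=(I-\Pi_q)S_q$. Then $T_q=S_q^*S_q$ and $A_q=Z_q^*Z_q\preceq T_q$. Minimizing a quadratic gives, for $f\in\mathcal H$,
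$$\lambda_q\langle f,G_qf\rangle=\min_{u\in\mathcal H}\ \|Z_q(u-f)\|^2+\lambda_q\|u\|^2 .\tag{7}$$

**Subsampled operators.** Let $\tilde T_q=m_q^{-1}\sum_j\phi(\tilde x_{q,j})\otimes\phi(\tilde x_{q,j})$. Let $\tilde{\mathcal H}_q$ be its range and $\tilde P_q$ the orthogonal projection onto it.

**Matrix form for plain ParK.** For an $n\times n$ matrix, the superscript $\square$ denotes its block diagonal part with respect to the cells. Let $\Phi f=n^{-1/2}(f(x_i))_{i\in[n]}$, with values in Euclidean $\mathbb R^n$, and put
$$\mathbf K=\Phi\Phi^*,\qquad\mathbf D=\mathbf K^\square+\lambda I,\qquad\mathbf M=\mathbf D^{-1/2}\mathbf K\mathbf D^{-1/2}.$$
The block $\Phi_q$ of $\Phi$ satisfies $\Phi_q^*\Phi_q=\rho_qT_q$. Hence $G_q=\Phi_q^*(\Phi_q\Phi_q^*+\lambda)^{-1}\Phi_q$ and $G=\Phi^*\mathbf D^{-1}\Phi$. It follows that $G$ and $\mathbf M$ have the same nonzero eigenvalues, and so do $G_q$ and the $q$-th diagonal block of $\mathbf M$.

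We also use Weyl's inequality for the decreasingly ordered eigenvalues $\mu_j$ of positive operators:
$$\mu_{j+l}(A+B)\le\mu_j(A)\qquad\text{if }\operatorname{rank}B\le l.\tag{8}$$

### A.2 Controlling the excess risk

The plan follows [3, 4]. The difference is that every deterministic error is charged to the quantity (7).

**Lemma 1.** *Under (2), with probability at least $1-\delta$, for all $q$,*
$$\tfrac12(T_q+\lambda_q)\preceq\tilde T_q+\lambda_q\preceq\tfrac32(T_q+\lambda_q).\tag{9}$$

*Proof.* There is nothing to prove if $m_q=n_q$, nor on $\mathcal H_q^\perp$. We use the matrix Chernoff bound [16, Theorem 2.2] with deviation $1/2$. Consider a finite family of positive semidefinite $p\times p$ matrices with mean $I$ and norms at most $R$. The bound states that the mean of $m$ of them, drawn without replacement, has spectrum in $[1/2,3/2]$ except with probability at most $2pe^{-m/(10R)}$.

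Apply it on $\mathcal H_q$ to the family
$$(T_q+\lambda_q)^{-1/2}\big(\phi(x_i)\otimes\phi(x_i)+\lambda_q\big)(T_q+\lambda_q)^{-1/2},\qquad i\in[n]_q .$$
Here $p\le n_q$ and $R=1+\mathcal N_{\infty,q}(\lambda_q)$, so the failure probability is at most $\delta n_q/n$. Sum over $q$. ∎

Problem (1) amounts to minimizing $\|Z_qg-(I-\Pi_q)Y_q\|^2+\lambda_q\|g\|^2$ over $g\in\tilde{\mathcal H}_q$. After the trend is added, the fitted values of any $g$ are $Z_qg+\Pi_qY_q$. At the exact minimizer they equal $W_qY_q$, where
$$W_q=\Pi_q+Z_q\tilde P_qZ_q^*(Z_q\tilde P_qZ_q^*+\lambda_q)^{-1}.$$
Since $\Pi_qZ_q=0$ and $Z_q\tilde P_qZ_q^*\preceq Z_qZ_q^*$,
$$0\preceq W_q-\Pi_q\preceq I-\Pi_q,\qquad\operatorname{Tr}W_q\le r+\operatorname{Tr}G_q.\tag{10}$$
Let $\varepsilon_{(q)}\in L^2_q$ be the noise in cell $q$, and put
$$\mathsf b_q=\lambda_q\langle f_*,G_qf_*\rangle,\qquad\mathsf v_q=\langle\varepsilon_{(q)},W_q\varepsilon_{(q)}\rangle_{L^2_q}.$$

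**Lemma 2.** *If (9) and the condition on $t_q$ in (2) hold, then*
$$\frac1{n_q}\sum_{i\in[n]_q}|\bar f(x_i)-f_*(x_i)|^2\le6(\mathsf b_q+\mathsf v_q).$$

*Proof.* We drop the index $q$, except on $\lambda_q$ and $n_q$. Let $g_t$ be the last iterate and $g_\infty$ the exact minimizer. The vector of errors in the cell is
$$(W-I)Sf_*+W\varepsilon+Z(g_t-g_\infty).$$

*Bias.* If $z\perp\tilde{\mathcal H}$, then $\tilde Tz=0$, and (9) gives $\|Zz\|^2\le\langle z,Tz\rangle\le\lambda_q\|z\|^2$. The vector $(I-W)Sf_*$ is the residual of the exact minimizer for noiseless labels. Comparing that minimizer with $\tilde Pu$, for any $u\in\mathcal H$, we get
$$\begin{aligned}\|(I-W)Sf_*\|^2&\le\|Z(\tilde Pu-f_*)\|^2+\lambda_q\|\tilde Pu\|^2\\&\le2\|Z(u-f_*)\|^2+2\lambda_q\|u-\tilde Pu\|^2+\lambda_q\|\tilde Pu\|^2\\&\le2\big(\|Z(u-f_*)\|^2+\lambda_q\|u\|^2\big).\end{aligned}$$
By (7), $\|(I-W)Sf_*\|^2\le2\mathsf b$.

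*Noise.* Since $0\preceq W\preceq I$, we have $\|W\varepsilon\|^2\le\mathsf v$.

*Optimization.* Let $\chi=1+\kappa^2/\lambda_q$ and $\|g\|_A^2=\langle g,(A+\lambda_q)g\rangle$. The map $b\mapsto g$ of Section 3.2 is a bijection onto $\tilde{\mathcal H}$, and $|b|^2=n_q\langle g,(\tilde T+\lambda_q)g\rangle$. Up to a constant factor, the Rayleigh quotient of the Hessian of (1) is therefore
$$\frac{\langle g,(A+\lambda_q)g\rangle}{\langle g,(\tilde T+\lambda_q)g\rangle},\qquad g\in\tilde{\mathcal H}.$$
By (9) and $\|\tilde T\|\le\kappa^2$, it lies in $[1/\chi,2]$. It is at least $2/3$ on the subspace $\{g:\Pi Sg=0\}$, which has codimension at most $r$. Hence at most $r$ eigenvalues $\xi_i$ are smaller than $2/3$.

For every polynomial $\pi$ of degree at most $t$ with $\pi(0)=1$, conjugate gradient satisfies $\|g_t-g_\infty\|_A\le\max|\pi|\cdot\|g_\infty\|_A$, the maximum being taken over the spectrum. Treating the outliers as in [17], take
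$$\pi(x)=(1-3x/4)^{t-r}\prod_i(1-x/\xi_i).$$
This polynomial vanishes at each $\xi_i$. On $[2/3,2]$, by (2),
$$|\pi|\le2^{r-t}(2\chi)^r\le(4\chi)^{-1/2}.$$
The normal equations, (10) and the inequality $A\preceq\chi\lambda_qA(A+\lambda_q)^{-1}$ give
$$\|g_\infty\|_A^2=\langle Y,(W-\Pi)Y\rangle\le2\|Zf_*\|^2+2\mathsf v\le2\chi\mathsf b+2\mathsf v .$$
Thus $\|Z(g_t-g_\infty)\|^2\le(\mathsf b+\mathsf v)/2$.

Adding the three contributions, the error has norm at most
$$\sqrt{2\mathsf b}+\sqrt{\mathsf v}+\sqrt{(\mathsf b+\mathsf v)/2}\le(\sqrt3+2^{-1/2})\sqrt{\mathsf b+\mathsf v}\le\sqrt{6(\mathsf b+\mathsf v)}.\qquad∎$$

**Proof of Proposition 1.** Condition on sketches that satisfy (9). Let $\mathbf W$ be the block diagonal matrix with blocks $W_q$. Multiplying Lemma 2 by $\rho_q$ and summing gives
$$\mathcal R(\bar f)\le6\lambda\langle f_*,Gf_*\rangle+\frac6n\,\varepsilon^\top\mathbf W\varepsilon .$$
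By [18, Theorem 2.1], with probability at least $1-e^{-u}$,
$$\varepsilon^\top\mathbf W\varepsilon\le\sigma^2\Big(\operatorname{Tr}\mathbf W+2\sqrt{u\operatorname{Tr}\mathbf W^2}+2u\|\mathbf W\|\Big).$$
Since $0\preceq\mathbf W\preceq I$, the right side is at most $\sigma^2(2\operatorname{Tr}\mathbf W+3u)$. Take $u=\log(1/\delta)$, and apply (10) and Lemma 1. ∎

### A.3 Controlling the partition

Both proofs use $\sum_{q\ne q'}a_qa_{q'}\le(Q-1)\sum_qa_q^2$.

**Proof of Proposition 2.** We have $0\preceq G_q\preceq P_q$. Define $U:\bigoplus_q\mathcal H_q\to\mathcal H$ by $U(u_q)_q=\sum_qu_q$. Then $UU^*=\sum_qP_q$, and
$$\Big\|\sum_qu_q\Big\|^2\le\sum_q\|u_q\|^2+\cos\theta\sum_{q\ne q'}\|u_q\|\|u_{q'}\|\le\gamma\sum_q\|u_q\|^2.\qquad∎$$

**Proof of Proposition 3.** First take $\mathcal E=\{0\}$. Since $G_q=P_qG_qP_q$, for $q\ne q'$ we have
$$\operatorname{Tr}(G_qG_{q'})=\operatorname{Tr}\big(G_q\,(P_qP_{q'})\,G_{q'}\,(P_{q'}P_q)\big)\le\cos^2\theta\,\|G_q\|_{\rm HS}\|G_{q'}\|_{\rm HS}.$$
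Summing gives $\operatorname{Tr}G^2\le\beta\sum_q\operatorname{Tr}G_q^2$. In matrix form, this is
$$\operatorname{Tr}\mathbf M^2\le\beta\operatorname{Tr}\big((\mathbf M^\square)^2\big).$$
Because $I-\mathbf M^\square=\lambda\mathbf D^{-1}$, the matrix
$$\mathbf F=\mathbf M+\beta(I-\mathbf M^\square)=\mathbf D^{-1/2}(\mathbf K+\beta\lambda I)\mathbf D^{-1/2}$$
is positive definite. The second expression gives $\operatorname{Tr}(\mathbf M\mathbf F^{-1})=\mathcal N(\beta\lambda)$. The first gives
$$\operatorname{Tr}(\mathbf M\mathbf F)=\operatorname{Tr}\mathbf M^2+\beta\operatorname{Tr}\mathbf M-\beta\operatorname{Tr}\big((\mathbf M^\square)^2\big)\le\beta\operatorname{Tr}\mathbf M .$$
By the Cauchy–Schwarz inequality for $\mathbf F^{1/2}\mathbf M^{1/2}$ and $\mathbf F^{-1/2}\mathbf M^{1/2}$,
$$(\operatorname{Tr}\mathbf M)^2\le\operatorname{Tr}(\mathbf M\mathbf F)\operatorname{Tr}(\mathbf M\mathbf F^{-1})\le\beta\,\mathcal N(\beta\lambda)\operatorname{Tr}\mathbf M .$$
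As $\operatorname{Tr}\mathbf M=\sum_q\mathcal N_q(\lambda_q)$, this proves (4).

For any trend, $G\preceq\sum_qA_q/\lambda_q\preceq T/\lambda$. Hence
$$\mu_j(G)\le(1+\|G\|)\frac{\mu_j(G)}{1+\mu_j(G)}\le(1+\|G\|)\frac{\mu_j(T)}{\lambda+\mu_j(T)}.$$
Summing over $j$ proves the second claim. ∎

### A.4 Proving the lower bound

We prove Theorem 5. The cells will share a common component, which produces the factor $\gamma$. They will also be packed into few dimensions, which produces $\beta$. The final step is Assouad's method [19, Chapter 2].

Put $\eta=\cos\theta$, $D=\lceil n\psi/Q\rceil$ and $l=\lfloor n/(2QD)\rfloor$. Since $\psi\le(Q/n)^{1/2}\le1/8$, the hypotheses give
$$D\ge\beta+\log Q,\qquad n\psi\le QD\le2n\psi\le\frac n4,\qquad\frac n4\le lQD\le\frac n2,\qquad l\psi\le1 .$$

**Packing.** We claim that there are an integer $J\le258Q/\beta$ and isometries $U_q:\mathbb R^D\to\mathbb R^{JD}$ with $\|U_q^\top U_{q'}\|\le\eta/2$ for $q\ne q'$.

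If $\eta^2Q\le256$, take $J=Q$ and orthogonal ranges. Otherwise take $J=\lceil256/\eta^2\rceil\le Q$, and draw the $U_q$ independently and uniformly. A fixed unit vector and a uniform unit vector in $\mathbb R^p$ have inner product above $t$ with probability at most $e^{-pt^2/2}$ [20, Lemma 2.2]. So, for unit vectors $u$ and $v$,
$$\mathbb P\big(\langle U_qu,U_{q'}v\rangle>\eta/4\big)\le e^{-8D}.$$
The unit sphere of $\mathbb R^D$ has a $1/4$-net with at most $9^D$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. Since $Q^2\,81^De^{-8D}<1$, a suitable choice exists. In both cases, $\beta J\le J+Q\eta^2J\le258Q$.

**Design.** Use the linear kernel on the unit ball of $\mathbb R^D\oplus\mathbb R^{JD}\oplus\mathbb R^Q$. The dimension of this space is
$$d=D+JD+Q\le517\,QD/\beta .$$
Define $b>0$ by $4b^2=d^{-(1-\alpha)/\alpha}\le1$. The design consists of:

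- $l$ copies of each point $x_{q,j}=b\big(\sqrt{\eta/2}\,e_j,\ \sqrt{1-\eta/2}\,U_qe_j,\ e_q\big)$, for $q\in[Q]$ and $j\in[D]$;
- one copy of each point $z_q=b(0,0,2e_q)$;
- enough copies of the origin to reach $n$ points.

All squared norms are at most $4b^2$. Therefore
$$\mathcal N(\mu)\le\min\{d,4b^2/\mu\}\le d^{1-\alpha}(4b^2/\mu)^\alpha=\mu^{-\alpha},$$
which is claim 1.

The $z_q$ are orthogonal with squared norm $4b^2$, while $|x_{q,j}|^2=2b^2$. The greedy rule thus selects exactly the $z_q$, and it assigns $x_{q,j}$ to $z_q$. The span of cell $q$ consists of the vectors $(\sqrt{\eta/2}\,u,\sqrt{1-\eta/2}\,U_qu,te_q)$, whose squared norm is $|u|^2+t^2$. Unit vectors from two different spans have inner product at most $\eta/2+\eta/2$. This proves claim 2.

**Targets.** Define $a>0$ by $a^2=\min\{\psi,\gamma b^2/(4QD)\}$. We take $f_*(x)=\langle v,x\rangle$, where $v$ is built from uniform sign vectors $\omega_q\in\{\pm1\}^D$.

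If $\gamma\ge2$, then $Q\eta\ge\gamma/2$. Take $\omega_1=\dots=\omega_Q$ and
$$v=\frac a{b\sqrt{\eta/2}}(\omega_1,0,0),\qquad|v|^2\le\frac\gamma{2Q\eta}\le1 .$$
If $\gamma<2$, then $\eta^2Q\le2$, so the $U_q$ have orthogonal ranges. Take independent $\omega_q$ and
$$v=\frac a{b\sqrt{1-\eta/2}}\Big(0,\sum_qU_q\omega_q,0\Big),\qquad|v|^2\le\frac\gamma2\le1 .$$
In both cases $f_*(x_{q,j})=a\,\omega_{q,j}$, and $f_*$ vanishes at the other design points.

**Risk.** Within one cell the signs are independent, and each is observed $l$ times with amplitude $a$. Since $la^2\le1$, any guess of $\omega_{q,j}$ based on $Y_q$ is wrong with probability at least $\mathbb P(N(0,1)>1)>0.15$.

Use the sign of $\hat f(x_{q,j})$ as the guess. The fraction of wrong guesses has mean above $0.15$, so it is at least $1/20$ with probability at least $1/10$. The same then holds for some fixed choice of the signs. Each wrong guess costs a squared error of at least $a^2$ at $l$ points. On this event, therefore, $\mathcal R(\hat f)\ge a^2/80$.

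Finally, the bounds on $d$ and $QD$ give, for some $c>0$ depending only on $\alpha$,
$$\frac{\gamma b^2}{4QD}\ge\frac\gamma{16QD}\Big(\frac\beta{517QD}\Big)^{\frac{1-\alpha}\alpha}\ge c\Big(\frac{\gamma^\alpha\beta^{1-\alpha}}{n\psi}\Big)^{1/\alpha}=c\,\psi .$$
Hence $a^2\ge\min\{1,c\}\psi$, which proves claim 3. ∎

### A.5 Controlling the greedy centroids

We prove Proposition 6. By rescaling the design, we may assume $w=1$. Let
$$h=\max_{x\in X}\min_q|x-c_q|,$$
and let $x^*\in X$ attain the maximum. Both profiles $k$ are strictly decreasing, so the design points of cell $q$ lie in the closed ball $B(c_q,h)$.

For the Matérn kernel, $k(t)$ is asymptotic to a multiple of $t^{\nu-1/2}e^{-t}$ as $t\to\infty$. The space $\mathcal H$ is then the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$. Its squared norm is a constant multiple of $\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$, where $\hat f$ now denotes the Fourier transform [21, Theorems 6.13 and 10.12].

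**Large cells.** The first lemma applies to both kernels.

**Lemma 3.** *There is $h_0\ge1$, depending only on $d$ and $k$, such that if $h>h_0$ the centroids are at distance at least $h/2$ from each other.*

*Proof.* We argue by induction. Suppose that $c_1,\dots,c_j$ are separated in this way, with $j<Q$. By comparing volumes, each shell $\{y:ih/2\le|y-x|<(i+1)h/2\}$ with $i\ge1$ contains at most $C_0i^d$ of them, where $C_0$ depends only on $d$. By the decay of $k$, we can choose $h_0$ so that for $h>h_0$,
$$C_0\sum_{i\ge1}i^dk(ih/2)\le\frac12,\qquad3C_0\sum_{i\ge2}i^dk(ih/2)^2<k(h/2)^2 .$$
By the first inequality and Gershgorin's theorem, the kernel matrix of $c_1,\dots,c_j$ has spectrum in $[1/2,3/2]$. With $V(x)=\sum_{q\le j}K(x,c_q)^2$, it follows that
$$\tfrac23V(x)\le1-\operatorname{SC}_j(x)\le2V(x).$$
The greedy rule gives $\operatorname{SC}_j(c_{j+1})\ge\operatorname{SC}_j(x^*)$, and $x^*$ is at distance at least $h$ from every centroid. The second inequality then yields
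$$V(c_{j+1})\le3V(x^*)<k(h/2)^2 .$$
So $c_{j+1}$ is farther than $h/2$ from $c_1,\dots,c_j$. ∎

**Matérn kernels.** We need the following form of the standard localization principle for Sobolev spaces.

**Lemma 4.** *Let $u>0$. Suppose that each ball of radius $u$ contains at most $m$ of the finitely many points $z_q$. For every $f\in\mathcal H$ there are $g_q\in\mathcal H$ and $p_q\in\mathcal P$ with*
$$f=g_q+p_q\ \text{ on }B(z_q,u),\qquad\sum_q\|g_q\|_{\mathcal H}^2\le Cm\|f\|_{\mathcal H}^2 .$$
*If $u\ge1$, we can take $p_q=0$. If $u<1$, we can also ensure that $\sup|g_q|\le C\sqrt m\,u^\nu\|f\|_{\mathcal H}$.*

*Proof.* Let $\ell=\lceil s\rceil$. Fix a smooth function $\zeta$ that equals $1$ on $B(0,1)$ and vanishes for $|x|\ge2$.

For $u\ge1$, put $g_q=\zeta((\cdot-z_q)/u)f$. The derivatives of the cutoffs up to order $\ell$ are bounded by $C$, and each point lies in at most $Cm$ of their supports. By Leibniz's rule, the map $f\mapsto(g_q)_q$ has squared norm at most $Cm$ from $H^j$ to $\bigoplus_qH^j$, for $j=0$ and $j=\ell$. Interpolation gives the same bound for $j=s$.

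For $u<1$, put $F=f(u\,\cdot)$. Write $F=F_0+F_1$, where $\hat F_0$ is the restriction of $\hat F$ to $|\xi|\le1$. Then
$$\|\nabla^\ell F_0\|_{L^2}^2+\|F_1\|_{H^s}^2\le C\int|\xi|^{2s}|\hat F|^2d\xi\le Cu^{2\nu}\|f\|_{\mathcal H}^2 .$$
Let $\Omega_q=B(z_q/u,2)$. The Bramble–Hilbert lemma [22, Chapter 4] gives polynomials $\pi_q$ of degree at most $\ell-1$ with
$$\|F_0-\pi_q\|_{H^\ell(\Omega_q)}\le C\|\nabla^\ell F_0\|_{L^2(\Omega_q)}.$$
Set $R_q=\zeta(\cdot-z_q/u)\big((F_0-\pi_q)+F_1\big)$. We bound the first summand by the last display, using that each point lies in at most $Cm$ of the balls $\Omega_q$. We bound the second by the case of radius $1$. This gives
$$\sum_q\|R_q\|_{H^s}^2\le Cm\,u^{2\nu}\|f\|_{\mathcal H}^2 .$$
Take $g_q=R_q(\cdot/u)$ and $p_q=\pi_q(\cdot/u)$. A change of variables gives $\|g_q\|_{H^s}\le u^{-\nu}\|R_q\|_{H^s}$. Since $s>d/2$, we also have $\sup|g_q|=\sup|R_q|\le C\|R_q\|_{H^s}$. ∎

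The next lemma shows that the last pivot determines the scale of the partition. Its first part adapts the triangular estimate for greedy bases of [23]. That estimate loses a factor exponential in the number of points, so we apply it only to a bounded number of neighbouring centroids. The second part uses the bump function argument of [14, Theorem 11].

**Lemma 5.** *Let $\varrho=\tau^{1/(2\nu)}\le1$. Every ball of radius $\varrho$ contains at most $C$ centroids. If $h\le h_0$, then $h\le C\varrho$.*

*Proof.* Let $N=\dim\mathcal P+1$. Suppose that a ball of radius $u<1$ contains centroids $c_{j_1},\dots,c_{j_N}$, with $j_1<\dots<j_N$. Choose coefficients with $\sum_i|a_i|=1$ and $\sum_ia_ip(c_{j_i})=0$ for all $p\in\mathcal P$. Put $v=\sum_ia_i\phi(c_{j_i})$. Lemma 4, applied to the centre of the ball alone, gives $|\langle f,v\rangle|\le Cu^\nu\|f\|$ for all $f\in\mathcal H$. Hence $\|v\|\le Cu^\nu$.

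Let $e_1,\dots,e_Q$ be the Gram–Schmidt basis of $\phi(c_1),\dots,\phi(c_Q)$. Then $\langle\phi(c_j),e_j\rangle=\sqrt{\tau_j}$, and $\langle\phi(c_i),e_j\rangle=0$ for $i<j$. The greedy rule gives, for all $x\in X$,
$$|\langle\phi(x),e_j\rangle|\le\sqrt{\operatorname{SC}_{j-1}(x)}\le\sqrt{\tau_j}.$$
Taking the inner product of $v$ with $e_{j_i}$ and using $\tau_{j_i}\ge\tau$, we obtain
$$|a_i|\le\frac{\|v\|}{\sqrt\tau}+\sum_{i'>i}|a_{i'}| .$$
Backward induction gives $1=\sum_i|a_i|\le2^N\|v\|/\sqrt\tau$. Therefore $u\ge c\varrho$, for some $c\in(0,1)$ depending only on $d$ and $\nu$. A ball of radius $c\varrho/2$ thus contains fewer than $N$ centroids, and a covering argument proves the first claim.

Now let $0<h\le h_0$ and $u=\min\{h,1\}\ge h/h_0$. The function $f=\zeta(2(\cdot-x^*)/u)$ vanishes at all centroids, equals $1$ at $x^*$, and has norm at most $Cu^{-\nu}$. Consequently
$$1=f(x^*)\le\|f\|\sqrt{\operatorname{SC}_{Q-1}(x^*)}\le Cu^{-\nu}\sqrt\tau ,$$
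so $h\le h_0u\le C\varrho$. ∎

**Proof of Proposition 6(c).** Let $u=\max\{h,\varrho\}$. A ball of radius $u$ contains at most $C$ centroids, by Lemma 3 if $h>h_0$ and by Lemma 5 otherwise. Given $f\in\mathcal H$, apply Lemma 4 with $z_q=c_q$. On cell $q$ the difference $g_q-f$ agrees with an element of $\mathcal P$, so $Z_q(g_q-f)=0$. By (7),
$$\langle f,Gf\rangle\le\sum_q\|g_q\|^2\le C\|f\|^2.\qquad∎$$

**Proof of Proposition 6(b).** Repeat the argument with $u=\max\{h,1\}$, for which Lemma 4 needs no polynomials. By Lemmas 3 and 5, a ball of radius $u$ contains at most $C\varrho^{-d}$ centroids. This gives $\|G\|\le C\tau^{-d/(2\nu)}$.

For the second claim, let $A_q'$ and $G'$ be the operators associated with the trend $\mathcal P$. The difference $T_q-A'_q$ is positive, with rank at most $\dim\mathcal P$. By (8), Proposition 3 and part (c),
$$\sum_q\mathcal N_q(\lambda_q)\le\operatorname{Tr}G'+Q\dim\mathcal P\le C\big(\mathcal N(\lambda)+Q\big).\qquad∎$$

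**Gaussian kernel.** This space contains no cutoff functions. We use instead the colouring argument of domain decomposition [24], and a determinant comparison in the spirit of [25].

**Proof of Proposition 6(a).** Project the features onto the span of the first $Q-1$ centroids and onto its complement. This writes $\mathbf K$ as a sum of two positive matrices, one of rank at most $Q-1$ and one of trace at most $\tau$. By (8),
$$Q\le\mathcal N(\lambda)\le Q-1+\tau/\lambda ,$$
so $\lambda\le\tau\le1$.

Let $L=\log(e/\lambda)\ge1$ and $u=2h+\sqrt{2L}$. Let $m$ be the largest number of centroids in a ball of radius $u$. Join two cells when their centroids are within distance $u$. This graph has degrees less than $m$, so it has a proper colouring with $m$ colours.

Points in different cells of the same colour are at distance at least $\sqrt{2L}$. The corresponding entries of $\mathbf K$ therefore lie in $[0,\lambda/n]$. Splitting $v\in\mathbb R^n$ by colour as $v=v_1+\dots+v_m$, we get
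$$v^\top\mathbf Kv\le m\sum_iv_i^\top\mathbf Kv_i\le m\big(v^\top\mathbf K^\square v+\lambda|v|^2\big).$$
Thus $\mathbf K\preceq m\mathbf D$, and $\|G\|=\|\mathbf M\|\le m$.

It remains to show that $m\le CL^d$. If $h>h_0$, Lemma 3 gives $m\le C(u/h)^d\le CL^{d/2}$. Suppose then that $h\le h_0$, so that $u^2\le CL$. By translation invariance, it suffices to count the centroids in $B(0,u)$.

The Gaussian kernel has the feature map $x\mapsto e^{-|x|^2/2}(x^a/\sqrt{a!})_{a}$, indexed by multi-indices $a$. Let $j=\lceil2u^2+2L\rceil$. There are $p=\binom{j+d}d\le CL^d$ coordinates of degree at most $j$. For $|x|\le u$, the remaining coordinates have squared norm
$$e^{-|x|^2}\sum_{i>j}\frac{|x|^{2i}}{i!}\le e^{(e-1)|x|^2-j}\le\frac{\lambda^2}{e^2}.$$

Suppose that the ball contains $2p$ centroids, and consider their kernel matrix. Each of their features has squared distance at least $\tau$ from the span of the earlier ones. The determinant is therefore at least $\tau^{2p}\ge\lambda^{2p}$.

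On the other hand, the $p$ largest eigenvalues sum to at most $2p$. By (8) and the tail bound, the $p$ smallest sum to at most $2p\lambda^2/e^2$. The inequality of arithmetic and geometric means then bounds the determinant by
$$2^p(2\lambda^2/e^2)^p<\lambda^{2p}.$$
This contradiction shows that $m<2p\le CL^d$. ∎
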